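# Shallow Networks that Attain Barron's Rate Can be Lipschitz Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one hidden layer of $N$ neurons approximates every function in the Barron ball to within $N^{-1/2}$. The classical constructions sample neurons or pick them greedily, so a tiny change in the target can make their output jump. It has been an open question which rate remains if the output must be a Lipschitz function of the target. We settle this up to logarithmic factors. For inputs in $\mathbb R^d$ we construct a method with Lipschitz constant $2$ and error $O(\sqrt{d/N}\log N)$. It is an instance of a stable version of Maurey's lemma, which holds for every finite dictionary in a Hilbert space. The main step shows that random perturbations make a convex program sparse at all inputs simultaneously. This also gives a sparsity bound for the randomly weighted Lasso that needs no eigenvalue condition on the design. Finally, a topological argument shows that the factor $\sqrt d$ cannot be avoided for Gaussian inputs, whatever the Lipschitz constant and the size of the weights.

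## 1 Introduction

Approximation theory explains the appeal of neural networks by exhibiting small networks that are close to a given target. A learner, however, only sees the target through noisy data, so a useful method should also be insensitive to small errors in its input. We ask whether accuracy, small size and insensitivity can be had together.

**Barron's Rate.** Maurey's lemma says that every point in the convex hull of a set of unit vectors is within $\varepsilon$ of an average of $\lceil\varepsilon^{-2}\rceil$ of them (Pisier, 1981). Jones (1992) and Barron (1993) applied this to neurons and obtained an error $N^{-1/2}$ in any dimension. The neurons have to be adapted to the target: for ReLU neurons on the unit ball, a fixed $N$-dimensional space has worst-case error at least of order $N^{-3/(2d)}$ (Siegel and Xu, 2024).

**Stability to Changes in the Target.** Adapting the neurons involves discrete choices, and discrete choices create jumps. We measure this by the first requirement that Cohen et al. (2022) place on a numerical method.

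**Definition 1.** A map $A$ from a Hilbert space to itself is *$L$-stable* if $\|A(f)-A(f')\|\le L\|f-f'\|$ for all $f,f'$.

DeVore, Hanin and Petrova (2021, Section 9) ask how stability limits the approximation rates of networks, and note that the issue arises for shallow networks too. For the Barron ball, Siegel and Xu (2024) show that stable methods cannot beat the rate of networks. To our knowledge it has remained open whether networks themselves can be stable at this rate. The demanding part is to keep $L$ independent of $N$ and $d$. Continuity alone gives no protection against noise of any given size.

**Main Contributions.** Theorems 4 and 7 give the following answer, for small accuracies $\varepsilon$ that are not exponentially small in $d$.

> *Up to logarithmic factors, width $d/\varepsilon^2$ is sufficient, and in general necessary, to approximate the Barron ball within $\varepsilon$ by a $2$-stable method.*

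Section 2 introduces the setting. Section 3 contains our main result, a stable form of Maurey's lemma (Theorem 3), with its application to networks and a related bound for the Lasso. Section 4 gives lower bounds that match up to logarithms. Section 5 shows that in fixed dimension the optimal exponent $\frac12+\frac3{2d}$ is also attained stably. We discuss limitations in Section 6. All proofs are in the appendices.

### 1.1 Related Work

**Nonlinear Widths.** DeVore, Howard and Micchelli (1989) bound the error of all methods whose parameters depend continuously on the target. Discontinuous choices can do better (Yarotsky, 2018), and Mhaskar (2020) explicitly gives up continuity to obtain dimension-independent rates. Closest to our work, Cohen et al. (2022) attain the metric entropy rate of any compact subset of a Hilbert space with a Lipschitz encoder and decoder. Their decoder is an abstract Lipschitz extension, whose values need not be small networks. We use their construction as our first step.

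**Discontinuity.** Kainen, Kůrková and Vogt (1999, 2001) show that best approximation by networks cannot be continuous. This does not decide which rates are attainable. Dym, Lawrence and Siegel (2024) prove that rotational symmetry cannot be broken continuously in equivariant learning, and our lower bound for networks has the same origin.

**Sparsity and Stability.** Xu, Caramanis and Mannor (2012) show that algorithms that discard redundant features are not uniformly stable. There the features change with the sample, whereas our dictionary is fixed. The usual bound on the support of the Lasso involves the largest eigenvalue of the Gram matrix (Bickel, Ritov and Tsybakov, 2009). Random penalty weights were proposed by Meinshausen and Bühlmann (2010) for variable selection.

**Techniques.** Exponential noise is a known way to make near-ties rare (Kelner and Spielman, 2006; Miller, Peng and Xu, 2013). We make this effect uniform over all inputs by the Gaussian change of measure from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). Our analysis compares with entropy-penalized least squares (Koltchinskii, 2009), and we assign atoms to neurons by a variant of systematic sampling (Madow, 1949).

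## 2 Stable Sparse Approximation

**Setting.** A *dictionary* is a family of *atoms* $p_1,\dots,p_M$, with $M\ge2$, in the unit ball of a real Hilbert space $H$. Its convex hull is $K$. A vector is *$N$-sparse* if it is a linear combination of at most $N$ atoms. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Networks.** Let $\mu$ be a centered distribution on $\mathbb R^d$ with covariance at most the identity, and let $H=L^2(\mu)$. For $\theta=(w,b)\in\mathbb R^{d+1}$, let $\rho_\theta(x)=\max\{w\cdot x+b,0\}$. Then $\|\rho_\theta-\rho_{\theta'}\|\le|\theta-\theta'|$, where $|\cdot|$ is the Euclidean norm. The networks of width $N$ and the *Barron ball* are
$$\Sigma_N=\Big\{\sum_{j=1}^Nc_j\rho_{\theta_j}:c_j\in\mathbb R,\ \theta_j\in\mathbb R^{d+1}\Big\},\qquad \mathcal B=\overline{\mathrm{conv}}\{\pm\rho_\theta:|\theta|\le1\}.$$

**Remark 2 (Two out of three).** Any two of our requirements are easy to meet. Maurey's lemma is accurate and sparse, the projection onto $K$ is accurate and stable, and a constant map is stable and sparse. For orthonormal atoms, soft thresholding achieves all three. Neurons, however, are strongly correlated.

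### 2.1 Circle Example

Let $\mu$ be standard Gaussian and let $E\subseteq\mathbb R^d$ be a plane through the origin. The average of $\rho_{(w,0)}$ over the unit circle of $E$ is
$$f_E(x)=|P_Ex|/\pi,$$
where $P_E$ is the orthogonal projection. A few equally spaced neurons on the circle approximate $f_E$ well, but nothing in $f_E$ says where to put the first one. A finite network that is invariant under the rotations of $E$ does not depend on $P_Ex$ at all. A successful method must therefore break the symmetry, and do so stably as $E$ varies. We return to this example in Section 4.1.

## 3 Sparsity with Stability in General

### 3.1 Main Result

**Theorem 3 (Stable Maurey lemma).** *Take any dictionary and any $0<\varepsilon\le1/2$, and put $D=\log(M/\varepsilon)$. There is a $2$-stable map $A\colon H\to K$ such that, for every $f\in H$,*
$$\|f-A(f)\|\le\operatorname{dist}(f,K)+\varepsilon,$$
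*and $A(f)$ is a convex combination of at most $C\varepsilon^{-2}D\log(D/\varepsilon)$ atoms.*

The map is deterministic, and its guarantees hold at all inputs. For networks we can make the individual weights Lipschitz as well.

**Theorem 4 (Stable Barron rate).** *For every $\mu$ as above and every $N\ge2$, there are maps $c_j\colon H\to\mathbb R$ and $\theta_j\colon H\to\mathbb R^{d+1}$ such that $A(f)=\sum_{j=1}^Nc_j(f)\rho_{\theta_j(f)}$ has the following properties:*

1. *$A$ is $2$-stable;*
2. *$\|f-A(f)\|\le\operatorname{dist}(f,\mathcal B)+C\sqrt{d/N}\,\log N$ for all $f\in H$;*
3. *$\sum_j|c_j||\theta_j|\le1$, and each $c_j$ and $\theta_j$ is $CN^2$-Lipschitz.*

### 3.2 The Randomly Weighted Lasso

At the cost of a second factor $\log M$, a single familiar convex program suffices.

**Theorem 5.** *Take any dictionary, let $E_1,\dots,E_M$ be independent standard exponential variables, and put $w_i=2-E_i/\log(10M)$. With probability at least $4/5$, all $w_i$ lie in $[1,2]$ and the following holds for all $f\in H$ and $\lambda>0$ simultaneously. Every minimizer $\beta$ of*
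$$\tfrac12\Big\|f-\sum_i\beta_ip_i\Big\|^2+\lambda\sum_iw_i|\beta_i|$$
*has at most $C\lambda^{-2}\|r\|^2\log^2M$ nonzero entries, where $r=f-\sum_i\beta_ip_i$.*

The fit $f-r$ is a proximal map of $f$, so it is $1$-stable. For $f\in K$ and $\lambda=\varepsilon^2/4$, comparison with an exact representation of $f$ gives $\|r\|\le\varepsilon$. The support then has size $O(\varepsilon^{-2}\log^2M)$. With equal weights, the corresponding bound has the largest eigenvalue of the Gram matrix in place of $\log^2M$, and this eigenvalue can be as large as $M$.

### 3.3 Proof Idea for Theorem 3

A convex program with a linear penalty is always stable. It uses the atoms whose *scores* are nearly maximal, where a score is the correlation with the residual minus the penalty. Sparsity therefore means that few scores are nearly tied.

We add exponential noise of scale $\tau=\varepsilon^2/D$ to the scores, once and for all. At any fixed residual, the chance of many near-ties is then exponentially small. A change of measure extends this to all residuals within distance $\eta$ of that one, at the price of $O(\eta^2/\tau^2)$ further near-ties. Taking $\eta=\varepsilon$ gives the bound of Theorem 5.

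To do better, we predict the residual to accuracy about $\sqrt\tau$ without looking at the noise. We repeat each atom many times and cap the weight of each copy, so that the program behaves like its entropy-penalized limit. The prediction fails with exponentially small probability. A Lipschitz reduction of dimension then allows a union bound over targets.

## 4 The Price of Stability

Theorem 3 uses a factor of about $D$ more atoms than Maurey's lemma. Continuity alone already forces this.

**Proposition 6.** *Let $\varepsilon\le1/4$ and $M\ge\varepsilon^{-3}$. There is a dictionary of size $M$ for which every continuous map from $K$ to the $N$-sparse vectors with error at most $\varepsilon$ has $N\ge c\,\varepsilon^{-2}\log(M/\varepsilon)$.*

The proof counts dimensions. For networks such a count loses the factor $d$, because each neuron has $d+2$ parameters. The factor is nevertheless there.

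**Theorem 7.** *Let $\mu$ be standard Gaussian, let $d\ge C$, and let $A\colon\mathcal B\to\Sigma_N$ be continuous in $L^2(\mu)$. Then*
$$\sup_{f\in\mathcal B}\|f-A(f)\|\ \ge\ \begin{cases}(8\pi)^{-1/2}&\text{if }N<\lfloor d/2\rfloor,\\ c\sqrt{d/N}\,(\log N)^{-3/2}&\text{if }\lfloor d/2\rfloor\le N\le e^{cd}.\end{cases}$$

Only the function computed by the network is assumed to be continuous in $f$. The weights may be unbounded and may jump, so the theorem covers every $L$-stable method.

### 4.1 Circle Example (Continued)

Identify $\mathbb R^d$ with $\mathbb C^{d/2}$ for even $d$, and let $E$ range over the complex lines. Project the neurons of $A(f_E)$ onto $E$ and form their weighted power sums. A good approximation with $N$ neurons cannot have its first $N$ even power sums all equal to zero. Yet any $d/2-1$ such sums that vary continuously with $E$ have a common zero. This gives the first case of Theorem 7. The second case averages about $N/d$ targets $f_E$, so that most of the planes are close to only a few neurons.

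## 5 Fixed Dimension: The Optimal Exponent

When $d$ is fixed and $N$ grows, the exponent $1/2$ can be improved. Stability does not prevent this.

**Corollary 8.** *Let $\mu$ be uniform on the unit ball of $\mathbb R^d$, with $d\ge2$. For every $N\ge2$ there is a $2$-stable map $A\colon H\to\Sigma_N$ with continuous weights such that*
$$\sup_{f\in\mathcal B}\|f-A(f)\|\le C_d\,N^{-\frac12-\frac3{2d}}\log N.$$

Siegel and Xu (2024) show that the $n$-th Bernstein width of $\mathcal B$ is at least $c_dn^{-1/2-3/(2d)}$. This width bounds from below the error of every method with $n$ continuously selected parameters (DeVore, Howard and Micchelli, 1989). The exponent is therefore optimal among all such methods.

## 6 Discussion

**What Exactly is Stable?** The constant $2$ concerns the output as an element of $L^2(\mu)$, for a fixed $\mu$. If $\mu$ is an empirical distribution, the fitted values are thus $2$-Lipschitz in the labels. For the individual weights we obtain only a polynomial constant. The stable widths of Cohen et al. (2022) ask for more, namely constant bounds for encoder and decoder separately, and we do not claim this for the usual parametrization of networks.

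**Are the Methods Efficient?** Theorem 5 is an ordinary Lasso problem. Theorem 3 uses a Lipschitz extension from a very large set, and the dictionary for networks has size exponential in $d$. These results describe what stability permits, and do not give fast training algorithms.

## 7 Conclusion

Sparse approximation at Maurey's rate is compatible with a Lipschitz constant of $2$. Up to logarithms, its price is the metric entropy of the dictionary, which for shallow networks is one factor of the input dimension. The logarithmic gaps remain open. It would also be useful to know whether a convex penalty alone can reach width $d/\varepsilon^2$, where Theorem 5 gives about $d^2/\varepsilon^2$.

## A Proofs of Section 3

We begin with the bound on near-ties.

**Lemma 9.** *Let $(p_i)_{i\in I}$ be a finite family in the unit ball of a finite-dimensional Hilbert space $H$. Let $E_i$ be independent standard exponential variables and put $z_i(u)=\langle u,p_i\rangle+E_i$. Fix finite nonempty sets $U\subset H$ and $T\subset\mathbb R$. With probability at least $9/10$, for all $u\in H$ and $t\in T$,*
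$$\#\{i:z_i(u)\ge t-3\}\le C\Big(\#\{i:z_i(u)>t\}+\operatorname{dist}(u,U)^2+\log(10|U||T|)\Big).$$

*Proof.* By adding one coordinate to $H$ we may assume that $\|p_i\|=1$. Define
$$W_t(v)=\sum_i\Big(\tfrac14\mathbf 1\{z_i(v)\ge t+2\}-\mathbf 1\{z_i(v)\ge t+3\}\Big).$$
Fix $v$. Given $z_i(v)\ge t+2$, the event $z_i(v)\ge t+3$ has probability at least $1/e$. Since $e^{1/4}(1-e^{-1}+e^{-2})<1$, independence gives $\mathbb Ee^{W_t(v)}\le1$.

Let $\gamma_u$ be the Gaussian measure with mean $u$ and identity covariance. By Fubini's theorem and Markov's inequality, with probability at least $9/10$ we have $\int e^{W_t}d\gamma_{u_0}\le10|U||T|$ for all $u_0\in U$ and $t\in T$. The Kullback–Leibler divergence of $\gamma_u$ from $\gamma_{u_0}$ is $\|u-u_0\|^2/2$. On this event, the Donsker–Varadhan inequality therefore gives, for every $u$,
$$\int W_t\,d\gamma_u\le\tfrac12\operatorname{dist}(u,U)^2+\log(10|U||T|).$$

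Let $Q$ be the standard Gaussian upper tail function and $y_i=t+2-z_i(u)$. The left side equals $\sum_i\big(Q(y_i)/4-Q(y_i+1)\big)$, and every term is at least $-1$. If $z_i(u)\le t$, then $y_i\ge2$, so
$$Q(y_i+1)\le e^{-y_i-1/2}Q(y_i)\le Q(y_i)/8.$$
Such a term is positive, and it is at least $Q(5)/8$ when also $z_i(u)\ge t-3$. Rearranging proves the lemma. ∎

### A.1 Proof of Theorem 5

Put $t_0=\log(10M)$. With probability at least $9/10$, all $E_i\le t_0$, so that $w_i\in[1,2]$. Assume also the event of Lemma 9 for the span of the atoms, with $U=\{0\}$ and $T=\{2t_0\}$.

The optimality conditions state that $|\langle r,p_i\rangle|\le\lambda w_i$, with equality if $\beta_i\ne0$. Let $u$ be the projection of $t_0r/\lambda$ onto the span. Then $z_i(\pm u)\le2t_0$ for all $i$, with equality for one of the signs if $\beta_i\ne0$. The lemma, applied at $u$ and $-u$, bounds the support by $C(t_0^2\|r\|^2/\lambda^2+1)$. If $\beta\ne0$, then $\|r\|\ge\lambda$, so the last term can be absorbed. ∎

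### A.2 Proof of Theorem 3

By rescaling $\varepsilon$, it suffices to obtain error $C\varepsilon$. Put
$$\tau=\varepsilon^2/D,\qquad k=\lceil C_1\tau^{-1}\log(D/\varepsilon)\rceil,$$
with a large absolute constant $C_1$. Then $k\ge8$, $k\tau\ge1$ and $\log k\le CD$. Our map starts with the metric projection $P_K$ onto $K$, so we may work in the span of the atoms.

**Step 1: reducing the dimension.** This step follows Cohen et al. (2022). By Maurey's lemma, the averages of $\lceil\varepsilon^{-2}\rceil$ atoms form an $\varepsilon$-net $X$ of $K$, and $\log|X|\le2/\tau$. The Johnson–Lindenstrauss lemma gives a map $X\to\mathbb R^m$, with $m\le C/\tau$, that multiplies each distance by a factor in $[1/2,1]$. By Kirszbraun's theorem it extends to a $1$-Lipschitz map $F\colon H\to\mathbb R^m$, and its inverse extends to a $2$-Lipschitz map $G\colon\mathbb R^m\to H$.

The map $\Pi=P_K\circ G\circ F\circ P_K$ is $2$-Lipschitz and fixes $X$. Hence
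$$\|f-\Pi(f)\|\le\operatorname{dist}(f,K)+3\varepsilon.\tag{1}$$
Since $F(K)$ lies in a ball of radius $2$, the set $\Pi(H)$ contains a $\sqrt\tau$-net $Y$ of itself with $|Y|\le(1+8/\sqrt\tau)^m$. For large $C_1$ this is at most $e^{k/2}$.

**Step 2: the convex program.** Repeat every atom $k^2$ times, and call the resulting family $(p_i)_{i\in I}$. Draw $E_i$ and define $z_i$ as in Lemma 9. For $y\in K$, let $a(y)$ be the unique minimizer of
$$J_y(a)=\tfrac12\Big\|y-\sum_ia_ip_i\Big\|^2-\tau\sum_ia_iE_i+\tfrac{k\tau}2|a|^2\quad\text{subject to}\quad\sum_ia_i=1,\quad 0\le a_i\le\tfrac1k.$$
Write $g(y)=\sum_ia_i(y)p_i$ and $r(y)=y-g(y)$, and set $A=g\circ\Pi$.

Adding the first-order optimality conditions at two points $y,y'$ gives
$$\|g(y)-g(y')\|^2+k\tau|a(y)-a(y')|^2\le\langle y-y',g(y)-g(y')\rangle.$$
So $g$, $r$ and $a$ are $1$-Lipschitz, and $A$ is $2$-stable for every draw of the $E_i$.

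Abbreviate $z_i=z_i(r(y)/\tau)$, and let $\zeta$ be the $k$-th largest of these scores. We claim that
$$a_i(y)>0\quad\Longrightarrow\quad z_i\ge\zeta-1.\tag{2}$$
Suppose that $a_i>0$ and $z_i<\zeta$. The weights sum to one, so some $j$ with $z_j\ge\zeta$ has $a_j<1/k$. Moving mass from $i$ to $j$ cannot decrease $J_y$, and $\partial J_y/\partial a_i=-\tau(z_i-ka_i)$. Thus $z_i-ka_i\ge z_j-ka_j$, which gives (2).

**Step 3: predicting the residual.** Fix $y\in Y$. Let $\pi$ minimize
$$\tfrac12\Big\|y-\sum_l\pi_lp_l\Big\|^2+\tau\sum_l\pi_l\log\pi_l$$
over probability vectors on the $M$ original atoms. Put $\bar g=\sum_l\pi_lp_l$ and $\bar r(y)=y-\bar g$. These do not depend on the $E_i$. Comparison with an exact representation of $y$ gives
$$\|\bar r(y)\|^2\le2\tau\log M\le2\varepsilon^2.\tag{3}$$
The minimizer has positive entries, and $\log\pi_l-\langle\bar r(y),p_l\rangle/\tau$ does not depend on $l$.

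For $i\in I$, let $\pi_i$ be the probability of the corresponding atom, so that $\sum_{i\in I}\pi_i=k^2$. Put $x_i=\log\pi_i+E_i$. Expanding the square shows that, on the feasible set and up to an additive constant, $J_y$ equals
$$\tilde J(a)=\tfrac12\Big\|\sum_ia_ip_i-\bar g\Big\|^2-\tau\sum_ia_ix_i+\tfrac{k\tau}2|a|^2.$$
The $x_i$ are independent, and $\mathbb P(x_i\ge s)=\pi_ie^{-s}$ for $s\ge0$.

We first bound the linear term. We have $\mathbb E\exp\big(\frac12(x_i-\log k)_+\big)=1+\pi_i/k$, and the product of these numbers is at most $e^k$. Except with probability $e^{-k}$, it follows that $\sum_i(x_i-\log k)_+\le4k$. Every feasible $a$ then satisfies
$$\sum_ia_ix_i\le\log k+4.$$

Next we find a good feasible point. The set $Z=\{i:x_i\ge0\}$ has expected size $k^2$. By Chernoff's bound, $|Z|\ge k^2/2$ except with probability $e^{-k^2/8}\le e^{-k}$. Moreover,
$$\sum_{i\in Z}(p_i-\bar g)=\sum_{i\in I}(\mathbf 1\{i\in Z\}-\pi_i)(p_i-\bar g)$$
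is a sum of independent centered vectors. Their norms are at most $b=2$, and their second moments sum to at most $V=4k^2$. By Bernstein's inequality in Hilbert space (Pinelis, 1994), the norm of such a sum exceeds $s$ with probability at most $2\exp(-s^2/(2V+2bs/3))$. For $s=4k^{3/2}$ this is at most $2e^{-k}$. Outside these events, the uniform weights on $Z$ are feasible and have $\tilde J\le32/k+\tau\le33\tau$.

Since $a(y)$ minimizes $\tilde J$, we obtain
$$\|r(y)-\bar r(y)\|^2=\|g(y)-\bar g\|^2\le2\tau(\log k+37),\tag{4}$$
except with probability $4e^{-k}$. So (4) holds for all $y\in Y$ with probability at least $1-4e^{-k/2}\ge9/10$.

**Step 4: counting.** Apply Lemma 9 with
$$U=\{\bar r(y)/\tau:y\in Y\},\qquad T=\mathbb Z\cap[-4k,4k].$$
With probability at least $9/10$ we also have $\max_iE_i\le\log(10Mk^2)$, which is at most $k$ for large $C_1$. Fix a draw for which this event, the event of the lemma and (4) on all of $Y$ hold.

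Let $y\in\Pi(H)$, and choose $y_0\in Y$ within distance $\sqrt\tau$. As $r$ is $1$-Lipschitz, (4) gives
$$\|r(y)-\bar r(y_0)\|^2\le C\tau\log k.$$
Together with (3) and $\log k\le CD$, this yields $\|r(y)\|\le C\varepsilon$. The error bound now follows from (1).

The same estimate gives $\operatorname{dist}(r(y)/\tau,U)^2\le C\tau^{-1}\log k\le Ck$. Since $\|r(y)\|\le2$, all scores lie in $[-2k,3k]$, so $t=\lceil\zeta\rceil$ belongs to $T$. Fewer than $k$ scores exceed $t$. Lemma 9 thus gives
$$\#\{i:z_i\ge\zeta-2\}\le N_0\tag{5}$$
for an integer $N_0$ with $k\le N_0\le Ck$. By (2), at most $N_0$ weights are nonzero. ∎

### A.3 Proof of Theorem 4

Take as atoms $\pm\rho_\theta$, with $\theta$ in an $\varepsilon$-net of the unit ball of size at most $(3/\varepsilon)^{d+1}$. Every element of $\mathcal B$ is within $\varepsilon$ of $K$. The preceding construction gives a $2$-stable map with error at most $\operatorname{dist}(f,\mathcal B)+C\varepsilon$ and
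$$N_0\le Cd\,\varepsilon^{-2}\log(1/\varepsilon)\log(d/\varepsilon).$$
For $\varepsilon=C_2\sqrt{d/N}\log N$ with large $C_2$, we get $2N_0\le N$. If this $\varepsilon$ exceeds $1/2$, the zero network suffices.

It remains to assign atoms to neurons. Order $I$ and write $p_i=s_i\rho_{\vartheta_i}$ with $s_i=\pm1$. Let $h_i$ be $z_i-\zeta+2$ clipped to $[0,1]$. By (2), $h_i=1$ whenever $a_i>0$. By (5), at most $N_0$ of the $h_i$ are nonzero. The open intervals $O_i=(\sum_{l<i}h_l,\sum_{l\le i}h_l)$ are disjoint and lie in $(0,N_0)$. For $j=1,\dots,2N_0$, put
$$\sigma_{ji}=\sin\big(\pi\operatorname{dist}(j/2,\mathbb R\setminus O_i)\big),\qquad\theta_j=\sum_i\sigma_{ji}\vartheta_i,\qquad c_j=\sum_i\sigma_{ji}s_ia_i,$$
and set any remaining weights to zero.

For each $j$, at most one $\sigma_{ji}$ is nonzero. If $h_i=1$, then $\sum_j\sigma_{ji}^2=1$, by the identity $\sin^2+\cos^2=1$. Positive homogeneity of $\rho_\theta$ in $\theta$ now gives $\sum_jc_j\rho_{\theta_j}=\sum_ia_ip_i=A(f)$ and $\sum_j|c_j||\theta_j|\le1$.

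The scores, $\zeta$ and the $h_i$ are $C/\tau$-Lipschitz in $f$, and $1/\tau\le N_0$. Two targets involve at most $2N_0$ nonzero $h_i$. So the endpoints of the $O_i$, and with them the $\sigma_{ji}$, are $CN_0^2$-Lipschitz. Two targets also involve at most two indices $i$ for each $j$, and each $a_i$ is $2$-Lipschitz. The same bound therefore holds for $\theta_j$ and $c_j$. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 6

Let $n=\lfloor1/(16\varepsilon^2)\rfloor$ and $q=\lfloor\log_5(M/n)\rfloor$. In each of $n$ orthogonal copies of $\mathbb R^q$, take a $1/2$-net of the unit sphere with at most $5^q$ points. Repeat atoms to reach size $M$. Then $K$ contains $\{x:\sum_{l\le n}|x_l|\le1/2\}$, and hence the ball of radius $2\varepsilon$ in $\mathbb R^{nq}$.

Let $A$ be a map as in the statement and let $|y|\le\varepsilon$. The map $x\mapsto x-A(x)+y$ sends this ball to itself. By Brouwer's theorem it has a fixed point, where $A(x)=y$. So the $N$-sparse vectors contain a ball. They form a finite union of subspaces of dimension at most $N$, so $N\ge nq\ge c\,\varepsilon^{-2}\log(M/\varepsilon)$. ∎

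### B.2 Reading the Neurons from the Function

In the rest of this appendix $\mu$ is standard Gaussian. Write $g\in\Sigma_N$ as an affine function plus $\sum_{j\le N}a_j|v_j\cdot x-b_j|$, with $|v_j|=1$. For an even $C^2$ function $\Psi\colon\mathbb R^{d+1}\to\mathbb C$, put
$$g[\Psi]=\sum_ja_j\Psi(v_j,b_j),\qquad\|\Psi\|_*=\sup_{|v|=1,\ b\in\mathbb R}e^{b^2/3}\max\{|\Psi|,|\nabla\Psi|,\|\nabla^2\Psi\|_{\rm op}\}.$$

**Lemma 10.** *For all such $g$ and $\Psi$, we have $|g[\Psi]|\le CN^C\|\Psi\|_*\|g\|$.*

When $\|\Psi\|_*<\infty$, applying this to differences shows that $g[\Psi]$ does not depend on the representation and is continuous on $\Sigma_N$.

*Proof.* Merge terms with the same hyperplane and write $\theta_j=(v_j,b_j)$. Put $L=8N^2$, $\omega=1/(1000L)$ and $\delta=\omega/N$. Join $j$ and $l$ if $\min_\pm|\theta_j\pm\theta_l|<\delta$. It suffices to bound the sum over one connected component $\mathcal C$.

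Pick a member $\theta_0=(v_0,b_0)$, and change signs so that $|\theta_j-\theta_0|\le\omega$ on $\mathcal C$. Let $B=1+|b_0|$. We write $\lesssim$ for inequality up to a factor $C(NB)^C$.

**Reduction to a tree.** For $j\in\mathcal C$, put $c_j=a_j(v_j\cdot v_0)$ and $u_j=\theta_j/(v_j\cdot v_0)$. The $u_j$ are distinct, and $|u_j-\theta_0|\le3\omega B$. With $\bar\Psi(v,b)=|v|\Psi(v/|v|,b/|v|)$ we have $a_j\Psi(\theta_j)=c_j\bar\Psi(u_j)$. On the convex hull of the $u_j$ we have $1\le|v|\le1/(1-\omega)$ and $|b|/|v|\ge|b_0|-B/100$. There, $\bar\Psi$ and its first two derivatives are bounded by
$$G=CB^2\exp\big(-(|b_0|-B/100)_+^2/3\big)\|\Psi\|_*.$$

Take a Euclidean minimum spanning tree of the $u_j$, rooted at $u_0=\theta_0$. For a vertex $i$, let $S_i$ consist of $i$ and its descendants. Let $\ell_i$ be the length of the edge to its parent, with $\ell_0=1$. Put
$$m_i=\sum_{j\in S_i}c_j,\qquad m_i'=\sum_{j\in S_i}c_j(u_j-u_i).$$
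The first-order Taylor polynomials of $\bar\Psi$ at $u_i$ and at its parent differ by an affine function. Its value at $u_i$ is at most $G\ell_i^2$ in modulus, and its gradient has norm at most $G\ell_i$. Telescoping from the root gives
$$\Big|\sum_{j\in\mathcal C}c_j\bar\Psi(u_j)\Big|\le G\sum_{i\in\mathcal C}\big(\ell_i^2|m_i|+\ell_i|m_i'|\big).\tag{6}$$

**Choice of a line.** Let $Y$ be standard Gaussian in $v_0^\perp$, and put $T(v,b)=b-v\cdot Y$. On the line $Y+tv_0$, a neuron $j\in\mathcal C$ contributes $c_j|t-t_j|$, where $t_j=T(u_j)$. By Cauchy–Schwarz,
$$\mathbb E\int_{|t-b_0|\le B/100}|g(Y+tv_0)|\,dt\le R:=C\sqrt B\exp\big((|b_0|+B/100)^2/4\big)\|g\|.$$

Consider the following at most $2N^2$ vectors $y$:

- the differences $u_j-u_l$ within $\mathcal C$;
- the vectors $\theta_l-(v_l\cdot v_0)u_j$ for $j\in\mathcal C$ and $l\notin\mathcal C$;
- the vectors $m_i'$.

Each has its $v$-part orthogonal to $v_0$, so $T(y)$ is Gaussian with second moment $|y|^2$. For $y\ne0$, its density on $[-|y|/3,|y|/3]$ is at most $0.8/|y|$, as one checks separately for standard deviation above and below $|y|/2$. With Markov's inequality, this shows that
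$$|y|/L\le|T(y)|\le L|y|\tag{7}$$
fails with probability at most $2/L$. We can therefore fix $Y$ such that (7) holds for all these $y$ and the integral is at most $4R$. In particular, $|t_j-b_0|\le0.003B$ on $\mathcal C$.

Let $j\in\mathcal C$ and $l\notin\mathcal C$. The corresponding vector has the form $y=\theta_l-\lambda\theta_j$, so $|y|\ge\big||\lambda|-1\big|$. It follows that
$$\delta\le\min_\pm|\theta_l\pm\theta_j|\le(1+|\theta_j|)|y|\le3B|y|.$$
Along the line, $v_l\cdot x-b_l$ has slope at most one in modulus and takes the value $-T(y)$ at $t_j$. Any kink of neuron $l$ is thus at distance at least $\delta/(3BL)$ from $t_j$.

**Isolating a subtree.** Fix $i$. For $j\in S_i$ and $l\in\mathcal C\setminus S_i$, the tree path from $j$ to $l$ passes through $i$ and its parent. By minimality, each of its edges has length at most $|u_j-u_l|$. Hence $\ell_i+|u_j-u_i|\le N|u_j-u_l|$. Put
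$$s_j=\delta(\ell_i+|u_j-u_i|)/(6B^2L).$$
Then $s_j\le|t_j-t_l|$ for all such $l$, by (7), and also $s_j\le\delta/(3BL)$. So no neuron outside $S_i$ has a kink in $(t_j-s_j,t_j+s_j)$.

Fix a smooth $\kappa\colon\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\kappa(0)=1$, and let
$$\chi(t)=1-\prod_{j\in S_i}\Big(1-\kappa\big((t-t_j)/s_j\big)\Big).$$
This function equals one at the kinks of $S_i$, vanishes at all other kinks, and is supported in $|t-b_0|\le B/100$.

At a point $t$ of its support, let $s$ be the smallest $s_j$ with $|t-t_j|\le s_j$. Then
$$|\chi'(t)|\lesssim s^{-1},\qquad|\chi''(t)|\lesssim s^{-2},\qquad|t-t_i|\lesssim s,\qquad\ell_i\lesssim s.$$
Consequently $|\chi''|\lesssim\ell_i^{-2}$ and $|((t-t_i)\chi)''|\lesssim\ell_i^{-1}$. For $\psi=\chi$ and $\psi=(t-t_i)\chi$, integration by parts gives
$$\int\psi''(t)\,g(Y+tv_0)\,dt=2\sum_{j\in S_i}c_j\psi(t_j).$$
The right sides are $2m_i$ and $2T(m_i')$. With (7), we get $\ell_i^2|m_i|+\ell_i|m_i'|\lesssim R$.

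By (6), the sum over $\mathcal C$ is $\lesssim GR$. The Gaussian decay in $G$ dominates the growth in $R$ and every fixed power of $B$, so the bound is uniform in $b_0$. ∎

### B.3 Proof of Theorem 7

Let $m=\lfloor d/2\rfloor$, and identify the first $2m$ coordinates with $\mathbb C^m$. For a unit vector $\xi\in\mathbb C^m$, let $Z_\xi(v)$ be the Hermitian product of these coordinates of $v$ with $\xi$. Let $f_\xi\in\mathcal B$ be the target of Section 2.1 for the plane $\mathbb C\xi$.

**Test functions.** Let $r\equiv2\pmod4$, and let $h_r=\mathrm{He}_r/\sqrt{r!}$ be the normalized Hermite polynomial. With $\varphi$ the standard Gaussian density, define
$$\alpha(b)=\int|t-b|\,h_r(t)\varphi(t)\,dt=\frac{2\varphi(b)\mathrm{He}_{r-2}(b)}{\sqrt{r!}},\qquad\beta=2^{-r}\binom r{r/2}\ge\frac1{\sqrt{2r}}.$$
The function $\alpha$ is even, $\alpha_0:=\alpha(0)$ is positive, and
$$\alpha_0^2\beta=\frac{2\beta^2}{\pi(r-1)^2}\ge\frac1{\pi r^3}.\tag{8}$$
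Mehler's formula gives $\sum_s2^{-s}h_s(b)^2=\frac2{\sqrt3}e^{b^2/3}$. Since $(\varphi\,\mathrm{He}_s)'=-\varphi\,\mathrm{He}_{s+1}$, it follows that $|\alpha|$, $|\alpha'|$ and $|\alpha''|$ are at most $2^{r/2}e^{-b^2/3}$.

Let $H_\xi(x)$ be the average of $h_r(w\cdot x)$ over unit vectors $w\in\mathbb C\xi$. For unit $v,w$ we have $\mathbb E[h_r(w\cdot x)\mid v\cdot x]=(v\cdot w)^rh_r(v\cdot x)$, and the average of $(v\cdot w)^r$ over the circle is $\beta|Z_\xi(v)|^r$. Therefore, for $g\in\Sigma_N$,
$$\langle g,H_\xi\rangle=\beta\,g[\alpha|Z_\xi|^r],\qquad\langle f_{\xi'},H_\xi\rangle=\tfrac12\alpha_0\beta|Z_\xi(\xi')|^r,\qquad\langle H_{\xi'},H_\xi\rangle=\beta|Z_\xi(\xi')|^r.\tag{9}$$

**The targets.** We first treat $m\le N\le e^{cd}$. Put $k=\lfloor m/10^4\rfloor$ and $n=\lceil12N/k\rceil$. For large $d$ we have $n\le\min\{N,CN/d\}$.

There are complex subspaces $V_1,\dots,V_n$ of dimension $k$ such that $|Z_\xi(\xi')|\le1/10$ for unit vectors from different subspaces. To see this, take independent uniformly random isometric images of $\mathbb C^k$. It suffices to obtain the bound $1/20$ on the images of a $1/4$-net of the unit sphere, which has size at most $9^{2k}$. One pair violates this bound with probability $(1-1/400)^{m-1}$. For $c\le10^{-4}$ and large $d$, the union bound $n^29^{4k}e^{-(m-1)/400}$ is below one.

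For unit vectors $\xi_i\in V_i$, let $f=\frac1n\sum_if_{\xi_i}$ and $g=A(f)$.

**A forced zero.** Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that vanishes below $1/2$ and equals one above $2/3$. For $i\le n$ and $1\le q<k$, define
$$F_{i,q}(\xi_1,\dots,\xi_n)=g\big[\alpha\,\chi(|Z_{\xi_i}|)\,Z_{\xi_i}^{2q}\big].$$
These functions are continuous, by Lemma 10 and the continuity of $A$. Multiplying each $\xi_i$ by a unit complex number $\lambda_i$ leaves $f$ unchanged and multiplies $F_{i,q}$ by $\bar\lambda_i^{2q}$.

The $F_{i,q}$ therefore form a section of a sum of complex line bundles over $(\mathbb{CP}^{k-1})^n$. The integral cohomology of this space is $\mathbb Z[x_1,\dots,x_n]/(x_1^k,\dots,x_n^k)$, and the Euler class of the sum is
$$\pm\prod_{i,q}(2q\,x_i)=\pm\big(2^{k-1}(k-1)!\big)^n\prod_ix_i^{k-1}\ne0.$$
A bundle with nonzero Euler class has no nowhere vanishing section (Milnor and Stasheff, 1974, §9 and §14). Fix a common zero of the $F_{i,q}$.

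**The error at this zero.** Call neuron $j$ *near* $i$ if $|Z_{\xi_i}(v_j)|>1/2$. If it is near $t\ge1$ indices, the Gram matrix of the corresponding $\xi_i$ gives $t/4<1+(t-1)/10$, so $t<6$. Let $I$ be the set of indices with fewer than $k$ near neurons. Then $|I|\ge n-6N/k\ge n/2$.

For $i\in I$, group the near neurons by the value of $Z_{\xi_i}(v_j)^2$. There are at most $k-1$ values, all nonzero. The equations $F_{i,q}=0$ form a Vandermonde system, so the numbers $a_j\alpha(b_j)\chi(|Z_{\xi_i}(v_j)|)$ sum to zero in each group. As $|Z_{\xi_i}|^r$ is constant on each group, (9) becomes
$$\langle g,H_{\xi_i}\rangle=\beta\,g[\Phi_i],\qquad\Phi_i=\alpha\,\big(1-\chi(|Z_{\xi_i}|)\big)|Z_{\xi_i}|^r.$$

We have $\|\Phi_i\|_*\le Cr^2(2\sqrt2/3)^r$, which decays exponentially in $r$. We may assume that $\|g\|\le2$, since otherwise the error exceeds one. By Lemma 10 and (8), we can choose $r\le C\log N$ in advance so that $|g[\Phi_i]|\le\alpha_0/(4n)$ and $n10^{-r}\le1$.

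For $S=\sum_{i\in I}H_{\xi_i}$, the identities (9) now give
$$\langle f-g,S\rangle\ge\frac{|I|\alpha_0\beta}{4n},\qquad\|S\|^2\le2\beta|I|.$$
By Cauchy–Schwarz and (8),
$$\|f-g\|\ge\frac{\alpha_0\sqrt\beta}{8\sqrt n}\ge c\sqrt{d/N}\,(\log N)^{-3/2}.$$

**Small widths.** If $N<m$, repeat the argument with $n=1$, $k=m$, $V_1=\mathbb C^m$, $r=2$ and $\chi\equiv1$. At the forced zero, the Vandermonde step applies to all neurons with $Z_\xi(v_j)\ne0$, and gives $\langle g,H_\xi\rangle=0$. Hence $\|f_\xi-g\|\ge\alpha_0\sqrt\beta/2=(8\pi)^{-1/2}$. ∎

## C Proof of Corollary 8

Constants in this proof may depend on $d$, so we may assume that $n=\lfloor N/2\rfloor$ is large. Divide $\mathbb R^{d+1}$ into simplicial cones of angular diameter $h=O(n^{-1/d})$, generated by at most $n$ unit vectors $\vartheta_l$. Let $V$ be the span of the $\rho_{\vartheta_l}$.

A vector $\theta$ with $|\theta|\le1$ is a combination $\sum_l\lambda_l\vartheta_l$ of the generators of one cone, with $\lambda_l\ge0$ and $\sum_l\lambda_l\le2$. The function $\rho_\theta-\sum_l\lambda_l\rho_{\vartheta_l}$ vanishes where the numbers $\vartheta_l\cdot(x,1)$ share a sign. Elsewhere these numbers are all $O(h)$, which happens on a set of measure $O(h)$. Thus
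$$\operatorname{dist}(\rho_\theta,V)\le\eta:=C_dn^{-3/(2d)}.$$

Let $Q$ be the orthogonal projection onto $V^\perp$. Apply Theorem 3 to the atoms $\pm Q\rho_\theta/\eta$, with $\theta$ in an $n^{-2}$-net of the unit ball and $\varepsilon=C_dn^{-1/2}\log n$. Here $D=O(\log n)$, so for a large enough constant the resulting map $A'$ uses at most $n/2$ atoms. Put
$$A(f)=f-Qf+\eta A'(Qf/\eta).$$
The parts in $V$ and $V^\perp$ are orthogonal, so $A$ is $2$-stable. Its error on $\mathcal B$ is at most $\eta\varepsilon+n^{-2}$.

Finally, $A(f)$ is a combination of the selected neurons plus an element of $V$. The former are assigned continuously to at most $n$ neurons as in Appendix A.3. The latter depends continuously on $f$ and is represented by the fixed neurons $\rho_{\vartheta_l}$. ∎
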